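\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bla}{\boldsymbol{\lambda}}
\newcommand{\cI}{\mathcal{I}}

\title{\LARGE \bf An Exact Dilemma Condition for the Reach-Avoid Game\\ with Unknown Heterogeneous Attacker Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter considers a planar reach-avoid game with simple motion and point capture. One Defender guards a half-plane against $n$ Attackers and knows only a lower bound on the maximum speed of each. For $n=2$, Wu, Tan, Wang and Han gave a sufficient condition under which the Defender must guess the speeds. We give a necessary and sufficient condition for every $n$. Let $k$ be the number of Attackers that could be captured individually if their lower bounds were their true speeds. A single Defender strategy can secure the complete information payoff for all speed vectors if and only if $k\le1$. For $k\ge2$, the largest fraction of that payoff which a randomized Defender can secure in expectation is exactly $1/k$. The proof uses a risk-free decoy strategy for Attackers that are able to move at almost their critical speeds. For almost every initial state, an arbitrarily small uncertainty around these speeds is enough. In the other states we use speeds above the Defender's. For two Attackers, we also determine the trade-off between the Defender's guesses up to boundary points, and show that motion at the public speeds cannot force a guess in every dilemma state.
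\end{abstract}

\section{Introduction}

In a reach-avoid game, attackers try to enter a target set and a defender tries to intercept them on the way \cite{isaacs}. If the speeds are known and the players have simple motion, an Apollonius circle decides the duel between one attacker and a faster defender. Barriers for two attackers approaching a half-plane are studied in \cite{garcia,yan}. With several evaders the order of capture becomes part of the problem, and optimal paths can be curved \cite{breakwell}.

Hidden speeds make deception possible. Shishika, Von Moll, Maity and Dorothy \cite{shishika} showed that two attackers with a common maximum speed, either slow or fast, can put a turret in a dilemma by moving slowly. Later work, reviewed in \cite{wu}, introduced critical speeds to handle a common speed from a continuous range. Other information asymmetries have been studied in linear-quadratic games \cite{milzman} and in target guarding against uncoordinated evaders \cite{agasti}.

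The result closest to ours is due to Wu, Tan, Wang and Han \cite[Theorem 2]{wu}. It concerns two Attackers whose maximum speeds may differ and have public lower bounds. It states that motion at the public speeds forces the Defender to guess, at no risk to the Attackers, if the initial state lies in $(\mathcal C\cap\mathcal M\cap\mathcal Q)\setminus\mathcal W$. Here $\mathcal C$ requires both lower bounds to be below the critical speeds, and $\mathcal M$ and $\mathcal W$ involve the true speeds. The set $\mathcal Q=\mathcal Q_0\cup\mathcal Q_1\cup\mathcal Q_2$ requires a large angle between two headings that the Defender would like to follow. That theorem does not cover the states outside $\mathcal Q$ or measure how often the guess must be wrong, and larger teams are left as future work.

This letter settles these points for any number $n$ of Attackers. Let $k$ count the Attackers whose lower bound is below their critical speed. Our contributions are: (i) a proof that a dilemma exists if and only if $k\ge2$, which for $n=2$ means on all of $\mathcal C$ and nowhere else; (ii) the exact fraction $1/k$ of the complete information payoff that a randomized Defender can then secure; (iii) for $n=2$, a description of the trade-off between the Defender's guesses, up to boundary points; and (iv) for $n=k=2$, one region containing $\mathcal Q_0$ in which motion at the public speeds forces a guess, and another in which no such motion does. Items (i) and (ii) form the main result, Theorem~\ref{thm:main}.

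We take the idea of hiding a speed from \cite{shishika}, and the notions of critical speed and guess from \cite{wu}. The new step is to hide just below the critical speeds, on paths of which the Defender can approach at most one. As in a partially pooling strategy of a signaling game, only some speed vectors take part. Item (iv) shows that this restriction cannot be avoided. As in \cite[Assumption 1]{wu}, no upper bound on the speeds is known. Speeds at least equal to the Defender's are used only in (iii) and, for a null set of states, in (i) and (ii).

Section~\ref{sec:problem} defines the game, and Section~\ref{sec:prelim} treats a single Attacker. Section~\ref{sec:runs} constructs the decoy runs. Section~\ref{sec:main} contains the theorems, and Section~\ref{sec:examples} gives examples.

\textit{Notations}. For $\bz=[z_x,z_y]$ we write $\bar\bz=[z_x,-z_y]$ and, if $\bz\ne\mathbf 0$, $\langle\bz\rangle=\bz/\|\bz\|$. We put $\bn=[0,1]$ and denote an indicator by $\mathbf 1[\cdot]$. In Sections~\ref{sec:runs}--\ref{sec:examples}, positions and critical speeds without a time argument are initial values.

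\section{Problem Formulation}\label{sec:problem}

The Attackers $A_1,\dots,A_n$ are at $\ba_i=[x_i,y_i]$ and the Defender is at $\bd=[x_D,y_D]$. The state is $\bx=[\ba_1,\dots,\ba_n,\bd]$ and the target is $\mathcal T=\{[x,y]:y\le0\}$. The players use measurable controls, with
\begin{equation}
\dot\ba_i=\bu_i,\quad \|\bu_i\|\le v_i,\qquad \dot\bd=\bu_D,\quad \|\bu_D\|\le1.
\end{equation}
Initially $y_i>0$ and $\ba_i\ne\bd$. Attacker $A_i$ is \emph{captured} if $\ba_i(t)=\bd(t)$ at some time $t$ such that $y_i>0$ on $[0,t]$. It is \emph{in play} until it is captured or enters $\mathcal T$. The payoff $J$ is the number of captured Attackers, and the Defender is the maximizer. For convenience, paths continue formally after an Attacker leaves play, with no effect on $J$.

\begin{assumption}\label{ass:type}
The \emph{type} $\bv=(v_1,\dots,v_n)$ is known to the Attackers. The Defender knows only that $\bv\in\mathcal V\triangleq\prod_i[p_i,\infty)$, where the \emph{public speeds} $p_i\in(0,1)$ are given.
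\end{assumption}

\begin{assumption}\label{ass:obs}
All players observe the state, and the Defender also observes the Attackers' velocities. A Defender strategy $\gamma$ is a nonanticipative map from the Attackers' controls to its own: controls that agree almost everywhere on $[0,t]$ receive responses that agree almost everywhere on $[0,t]$.
\end{assumption}

Let $g_\gamma(\bv)$ be the smallest payoff of $\gamma$ over all controls admissible for $\bv$. The complete information value is
\begin{equation}
J^*(\bx,\bv)\triangleq\max_\gamma g_\gamma(\bv).
\end{equation}
No capture order is imposed. The next definition is a cumulative form of \cite[Definition 5]{wu}.

\begin{definition}
The Defender has \emph{guessed against} $\bv\in\mathcal V$ by time $t$ if the Attackers' motion on $[0,t]$ is admissible for $\bv$, and the number of captures so far plus the value $J^*(\bx(t),\bv)$ for the Attackers still in play is less than $J^*(\bx(0),\bv)$.
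\end{definition}

If $\gamma$ can be made to guess against $\bv$, then $g_\gamma(\bv)<J^*(\bx(0),\bv)$, because that type can continue with complete information play.

\begin{definition}
An initial state $\bx$ is a \emph{dilemma state} if no strategy $\gamma$ satisfies $g_\gamma(\bv)=J^*(\bx,\bv)$ for all $\bv\in\mathcal V$.
\end{definition}

We ask which states are dilemma states, and how much the Defender must lose in them.

\section{Preliminaries}\label{sec:prelim}

This section concerns one Attacker at $\ba=[x,y]$ with $y>0$. Its content is classical \cite{isaacs,petrosyan,garcia}. We include proofs in the form needed later.

\subsection{The critical speed}

Define
\begin{align}
\rho(\ba,\bd)&\triangleq\tfrac12\big(\|\bd-\ba\|+\|\bd-\bar\ba\|\big),\quad
\mu(\ba,\bd)\triangleq\frac{y}{\rho(\ba,\bd)},\\
G_v(\ba,\bd)&\triangleq y-v^2y_D-v\|\ba-\bd\|.
\end{align}
We call $\mu$ the \emph{critical speed}. The triangle inequality and the identity $\|\bd-\bar\ba\|=\|\bar\bd-\ba\|$ give
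\begin{equation}\label{eq:rho}
\rho(\ba,\bd)\ge\max\Big\{|y_D|,\sqrt{(x-x_D)^2+y^2}\Big\}.
\end{equation}
Thus $0<\mu\le1$, and $\mu=1$ exactly when $\bd$ lies on the segment from $\ba$ to $\bar\ba$. The function $G_v$ is positively homogeneous and superadditive in $(\ba,\bd)$.

\begin{lemma}\label{lem:mu}
(i) For $v\in(0,1)$, $G_v$ has the sign of $\mu-v$.

(ii) Every $\bb\in\partial\mathcal T$ satisfies $\|\bb-\ba\|\ge\mu\|\bb-\bd\|$. If $\mu<1$, equality holds at the \emph{aim point} $[s,0]$, where $s=(x-\mu^2x_D)/(1-\mu^2)$. The aim point differs from $\bd$.
\end{lemma}

\begin{proof}
Put $R=\|\bd-\ba\|$ and $\bar R=\|\bd-\bar\ba\|$. Since $\bar R^2-R^2=4yy_D$,
\[
4yG_v=\big(2y-v(R+\bar R)\big)\big(2y+v(\bar R-R)\big).
\]
The second factor is positive because $|\bar R-R|\le2y$. This proves (i).

The set $\{\bz:\|\bz-\ba\|\le v\|\bz-\bd\|\}$ is the disc with center $(\ba-v^2\bd)/(1-v^2)$ and radius $vR/(1-v^2)$. Its lowest point has height $G_v/(1-v^2)$. So the disc misses $\partial\mathcal T$ for every $v<\mu$, and touches it at $[s,0]$ for $v=\mu<1$. Finally, $\mu\|[s,0]-\bd\|=\|[s,0]-\ba\|>0$.
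\end{proof}

\subsection{Escape and pursuit}

\begin{lemma}\label{lem:duel}
Let $\ba\neq\bd$.

(i) If $v\ge\mu$, the Attacker can \emph{escape}: it has a constant velocity of norm $v$ under which no motion of the Defender captures it. It also enters $\mathcal T$, unless $v=\mu=1$.

(ii) The Defender has one strategy, \emph{parallel pursuit}, with the following property for every $v\in(0,1)$. If the Attacker's speed never exceeds $v$, then $\ba-\bd$ keeps its direction and shrinks to zero at a rate of at least $1-v$, and $G_v$ does not decrease meanwhile. If also $v<\mu$, the Attacker is captured.
\end{lemma}

\begin{proof}
(i) If $\mu<1$, head for the aim point. Let $T$ be its distance from $\bd$, so that $\mu T$ is its distance from $\ba$. Capture at a time $t<\mu T/v\le T$ would give $T\le t+(\mu T-vt)$. Then $(1-\mu)T\le(1-v)t\le(1-\mu)t$, which is false.

If $\mu=1$, then $x_D=x$ and $y_D<y$. For $v=1$ move horizontally. For $v>1$ descend with a horizontal speed above $1$. In both cases the Attacker at time $t$ is farther than $t$ from the Defender's initial position.

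(ii) Let $\be$ be the initial value of $\langle\ba-\bd\rangle$, and let $\bu$ be the Attacker's velocity. If $\|\bu\|<1$, put $\bu_D=\bu+\beta\be$, where $\beta>0$ makes $\|\bu_D\|=1$. Otherwise put $\bu_D=\mathbf 0$. For $\|\bu\|\le v$ we have $\beta\ge1-v$ and
\[
v^2\beta^2-\|\bu-v^2\bu_D\|^2=(1-v^2)(v^2-\|\bu\|^2)\ge0.
\]
Hence $\dot G_v=(\bu-v^2\bu_D)\cdot\bn+v\beta\ge0$. If $v<\mu$, then $G_v$ stays positive until the players meet. Since $y=0$ implies $G_v\le0$, the meeting is a capture.
\end{proof}

Write $\mu_i=\mu(\ba_i,\bd)$, and let $[s_i,0]$ be the aim point of $A_i$ when $\mu_i<1$. With $N(\bv)\triangleq|\{i:v_i<\mu_i\}|$, Lemma~\ref{lem:duel} gives
\begin{equation}\label{eq:bounds}
\min\{1,N(\bv)\}\le J^*(\bx,\bv)\le N(\bv).
\end{equation}
The main theorem uses nothing else about $J^*$.

\begin{remark}\label{rem:feedback}
If the initial critical speed $m$ is below $1$, a state feedback also captures the Attacker for all $v<m$ at once. Put $\mathbf f=\langle\bd-\ba\rangle$ and $\bu_D=-\langle\mathbf f+m\bn\rangle$. Since $\|\bn+m\mathbf f\|=\|\mathbf f+m\bn\|\ge1-m$, we get $\dot G_m\ge(m-v)(1-m)$. Moreover, the nonnegative quantity $\|\bd-\ba\|+m(y_D-y)$ decreases at a rate of at least $(1-v)(1-m)$ until the players meet.
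\end{remark}

\section{The decoy runs}\label{sec:runs}

Call $A_i$ \emph{contested} if $p_i<\mu_i$. Let $\cI$ be the set of contested indices, and let $k=|\cI|$. Call the initial state \emph{regular} if $y_D\ne0$ and all $\mu_i<1$. The other states lie in finitely many hyperplanes.

\begin{definition}
A \emph{run} of a contested Attacker $A_i$ is a straight motion $\bal_i(t)$, $0\le t\le T_i$, from $\ba_i$ to a point $\bb_i\in\partial\mathcal T$ at a constant speed $w_i\in[p_i,\mu_i)$. Its \emph{lag} is $\sigma_i\triangleq T_i-\|\bb_i-\bd\|$. For $r\ge0$, its \emph{approach set} is
\begin{multline}
K_i(r)\triangleq\{(t,\bz):0\le t\le T_i,\ \|\bz-\bd\|\le t,\\ \|\bz-\bal_i(t)\|\le r\}.
\end{multline}
\end{definition}

The lag is positive by Lemma~\ref{lem:mu}(ii), and $K_i(r)$ is compact. We call a pair $(t,\bz)$ an \emph{event}. Two events $(t,\bz)$ and $(t',\bz')$ are \emph{incompatible} if $\|\bz-\bz'\|>|t-t'|$, so that no path of the Defender contains both. Two sets are incompatible if each event of one is incompatible with each event of the other.

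\subsection{Estimates for one run}

\begin{lemma}\label{lem:one}
(i) Every $(t,\bz)\in K_i(r)$ satisfies
\begin{equation}\label{eq:local}
\|\bz-\bb_i\|+\big|t-\|\bb_i-\bd\|\big|\le\frac{2(\sigma_i+r)}{1-w_i}.
\end{equation}

(ii) If in addition $t<T_i$ and $\|\bz-\bal_i(t)\|=r>2\sigma_i$, then
\begin{equation}\label{eq:trigger}
\mu(\bal_i(t),\bz)\le\frac{w_i}{1-2\sigma_i/r}.
\end{equation}

(iii) If $\mu_i<1$, $\bb_i=[s_i+O(\delta),0]$ and $w_i=\mu_i-\delta^2$, then $\sigma_i=O(\delta^2)$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Let $h=T_i-t$.

(i) We have $T_i-\sigma_i=\|\bb_i-\bd\|\le t+r+w_ih$, so $h\le(\sigma_i+r)/(1-w_i)$. The two terms in \eqref{eq:local} are at most $r+w_ih$ and $\sigma_i+h$. Adding them gives the claim.

(ii) The triangle inequality gives $\|\bz-\bb_i\|\ge h-\sigma_i$ and $\|\bz-\bb_i\|\ge r-h$. Use the first bound if $h\ge r/2$ and the second otherwise. Either way, $\|\bz-\bb_i\|\ge h(1-2\sigma_i/r)$. Since $\|\bal_i(t)-\bb_i\|=w_ih$, Lemma~\ref{lem:mu}(ii) yields \eqref{eq:trigger}.

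(iii) By Lemma~\ref{lem:mu}(ii), the function $s\mapsto\|[s,0]-\ba_i\|/\mu_i-\|[s,0]-\bd\|$ is nonnegative, vanishes at $s_i$, and is smooth near $s_i$. So it is $O(\delta^2)$ at $\bb_i$. Replacing $\mu_i$ by $w_i$ adds $O(\delta^2)$.
\end{proof}

\subsection{Runs that exclude one another}

Moving the end of a run away from the aim point by $\delta$ gives the Defender only $O(\delta^2)$ spare time. This lets us separate the Attackers even if their aim points coincide. For $\varepsilon>0$, put
\begin{equation}
q_i\triangleq\begin{cases}\mu_i+\varepsilon&\text{if the initial state is regular},\\ 1+\varepsilon&\text{otherwise}.\end{cases}
\end{equation}

\begin{lemma}\label{lem:runs}
For every initial state and every $\varepsilon>0$, there are runs with $w_i>\mu_i-\varepsilon$, $i\in\cI$, and a radius $0<r<\min_i\|\ba_i-\bd\|$ such that:

(a) the sets $K_i(r)$, $i\in\cI$, are pairwise incompatible;

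(b) $\mu(\bal_i(t),\bz)<q_i$ whenever $(t,\bz)\in K_i(r)$, $t<T_i$ and $\|\bz-\bal_i(t)\|=r$.
\end{lemma}

\begin{proof}
(1) Regular states. For small $\delta>0$, take
\begin{equation}\label{eq:choice}
\bb_i=[s_i+i\delta,0],\qquad w_i=\mu_i-\delta^2,\qquad r=\delta^{3/2}.
\end{equation}
Then $\|\bb_i-\bb_j\|\ge\delta$ for $i\ne j$, and $\sigma_i=O(\delta^2)$. Since $y_D\neq0$, the function $s\mapsto\|[s,0]-\bd\|$ has a Lipschitz constant $c<1$ on a fixed bounded interval containing all $s_i+i\delta$. For $(t,\bz)\in K_i(r)$ and $(t',\bz')\in K_j(r)$, \eqref{eq:local} therefore gives
\[
\|\bz-\bz'\|-|t-t'|\ge(1-c)\delta-O(\delta^{3/2})>0.
\]
This is (a). Since $\sigma_i/r\to0$, \eqref{eq:trigger} gives (b).

(2) Other states. Now (b) holds because $q_i>1$. By compactness, it suffices to make the sets $K_i(0)$ pairwise incompatible and then take $r$ small. Translate so that $x_D=0$, and put $\phi=t-z_x$ and $\psi=t+z_x$. Two events are incompatible if one has both a smaller $\phi$ and a larger $\psi$ than the other. We choose the runs in stages, keeping $\phi>0$ on every $K_i(0)$.

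We start with the contested Attackers that have $\mu_i<1$. If $y_D\ne0$, use the runs in \eqref{eq:choice}. Their sets $K_i(0)$ are incompatible by part (1). On these sets $z_y=O(\delta^2)$ differs from $y_D$, so $t\ge\|\bz-\bd\|>|z_x|$.

If $y_D=0$, then $s_i\ne0$. Again $t>|z_x|$ on $K_i(0)$, because either $z_y>0$, or $\bz=\bb_i$ and $t=T_i>\|\bb_i\|$. For $s_i>0$, take $\bb_i=[s_i-\delta_i,0]$ and $w_i=\mu_i-\delta_i^2$. By Lemma~\ref{lem:one}, for small $\delta_i$ we have on $K_i(0)$
\[
0<\phi=O(\delta_i^2),\qquad \psi=2s_i-2\delta_i+O(\delta_i^2)<2s_i.
\]
Treat these Attackers in order of nondecreasing $s_i$. Choose each $\delta_i$ so small that $\phi$ is smaller, and $\psi$ is larger, on $K_i(0)$ than on all earlier sets. Treat the Attackers with $s_i<0$ symmetrically. Sets on opposite sides are incompatible when all $\delta_i$ are small, since their limit events $(|s_i|,[s_i,0])$ are.

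Finally, add the Attackers with $\mu_i=1$ one at a time. Such an Attacker has $x_i=0$ and $y_i>y_D$. Take $\bb_i=[L,0]$ and $w_i=1-L^{-2}$ with $L$ large. Along this run, $\phi$ increases linearly from $0$ to $T_i-L=O(1/L)$. Since $t>0$ on $K_i(0)$, we have $0<\phi=O(1/L)$ there. Fix $M>0$ and suppose that $\psi\le M$ at an event of $K_i(0)$. Then $z_x\le M$, so $z_y\ge y_i(1-M/L)$. On the other hand,
\[
(z_y-y_D)^2\le t^2-z_x^2=\phi\psi=O(M/L).
\]
For large $L$, these bounds contradict $y_i>y_D$. So for large $L$, $\phi$ is smaller and $\psi$ is larger on $K_i(0)$ than on all sets chosen before.
\end{proof}

\section{Main results}\label{sec:main}

The first two subsections take $n=k=2$, which is the set $\mathcal C$ by \cite[Theorem 1]{wu}. The last two treat every $n$ and do not depend on the first two.

\subsection{Deception at the public speeds}

Motion at the public speeds is consistent with every type, so we first ask how much it can achieve. Take two runs with $w_i=p_i$, and let $y_i(t)$ be the height of $\bal_i(t)$. For small $\delta\ge0$, let $F_\delta$ be the set of events with $\|\bz-\bd\|\le t\le\min\{T_1,T_2\}$ and
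\begin{align}
y_i(t)&\ge(\mu_i-\delta)\rho(\bal_i(t),\bz)&&\text{for both }i,\label{eq:both}\\
y_i(t)&\ge(1-\delta)\rho(\bal_i(t),\bz)&&\text{for some }i.\label{eq:some}
\end{align}
Thus $F_0$ lists the ways of getting directly below one Attacker with neither critical speed lowered. Let $\mathcal P$ be the set of states for which some such pair of runs has $F_0=\emptyset$.

For comparison, put $\bet_i=\langle[s_i,0]-\bd\rangle$. The set $\mathcal Q_0$ of \cite{wu} consists of the states with $\mu_1,\mu_2<1$ and
\begin{equation}\label{eq:Q0}
\angle(\bet_1,\bet_2)>\arccos\frac{p_1}{\mu_1}+\arccos\frac{p_2}{\mu_2}.
\end{equation}

\begin{theorem}\label{thm:public}
Let $n=k=2$.

(i) If $\bx\in\mathcal P$, there are runs at the public speeds and $\delta>0$ with the following property. Before either Attacker leaves play, the Defender has guessed against all types in at least one of the two sets
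\[
\{\bv:\mu_i-\delta\le v_i<\mu_i,\ v_j\ge1-\delta\},\quad\{i,j\}=\{1,2\}.
\]
The types in both sets can follow the runs until then and still ensure $J\le J^*(\bx,\bv)$.

(ii) The set $\mathcal P$ contains $\mathcal Q_0$. However small the public speeds are, it also contains every state with
\begin{equation}\label{eq:feet}
|x_1-x_2|>\max_i y_i\sqrt{\mu_i^{-2}-1}.
\end{equation}

(iii) Put $m=\max_i\mu_i$, $p=\max_ip_i$, $\kappa=p\|\ba_1-\bd\|/(1-p)$ and $\ell=\|\ba_1-\ba_2\|+2\kappa$. Suppose that $m<1$ and
\begin{equation}\label{eq:noguess}
\min_iy_i>\kappa+\frac{3m\ell}{(1-m)^2}.
\end{equation}
Then parallel pursuit of $A_1$, followed by that of $A_2$, makes no guess as long as the Attackers respect the public speeds.
\end{theorem}

\begin{proof}
(i) As in \cite[Theorem 1]{shishika}, we show that the Defender must leave the region that keeps both options open. The compact sets $F_\delta$ decrease to $F_0$. So $F_\delta=\emptyset$ for some $0<\delta<\min_i(\mu_i-p_i)$.

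Fix a path of the Defender, and write $\rho_i(t)=\rho(\bal_i(t),\bd(t))$. Let $\tau$ be the first time at which $y_i(t)\le(\mu_i-\delta)\rho_i(t)$ for some $i$. It is at most $\min\{T_1,T_2\}$. On $[0,\tau]$ condition \eqref{eq:both} holds, so \eqref{eq:some} fails. Hence both $\rho_i(t)$ and both heights are positive there, and both critical speeds are below $1-\delta$. In particular, both Attackers are in play at $\tau$.

The types in both sets have $J^*(\bx,\bv)=1$ by \eqref{eq:bounds}. Their Attacker $A_j$ can escape at $\tau$, which ensures $J\le1$. For an index $i$ with $\mu_i(\tau)=\mu_i-\delta$, the types in the corresponding set have $J^*(\bx(\tau),\bv)=0$.

(ii) For $\bx\in\mathcal Q_0$, let each $\bb_i$ be the aim point, and suppose that $(t,\bz)\in F_0$. Then $t>0$, since $\mu_1,\mu_2<1$. By \eqref{eq:both} and Lemma~\ref{lem:mu}(ii),
\[
\|\bb_i-\bz\|\le\|\bb_i-\bal_i(t)\|/\mu_i=\|\bb_i-\bd\|-tp_i/\mu_i.
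\]
This also holds if $y_i(t)=0$, since \eqref{eq:both} then forces $\bz=\bb_i$. Projecting $\bb_i-\bz$ on $\bet_i$ gives $(\bz-\bd)\cdot\bet_i\ge tp_i/\mu_i>0$. As $\|\bz-\bd\|\le t$, we obtain $\angle(\bz-\bd,\bet_i)\le\arccos(p_i/\mu_i)$ for both $i$. This contradicts \eqref{eq:Q0}.

Under \eqref{eq:feet}, use vertical runs, and suppose that $(t,\bz)\in F_0$. By \eqref{eq:rho}, condition \eqref{eq:some} gives $z_x=x_i$ for some $i$. For the other index $j$, \eqref{eq:both} gives $|z_x-x_j|\le y_j(t)(\mu_j^{-2}-1)^{1/2}$. This contradicts \eqref{eq:feet}.

(iii) Consider a time $t>0$ up to the capture of $A_1$. By Lemma~\ref{lem:duel}(ii), $\ba_1(t)-\bd(t)=\theta(\ba_1-\bd)$ for some $\theta\in[0,1)$, and $pt\le(1-\theta)\kappa$. Put $\bx'=\bx(t)-\theta\bx$ and $\ell'=(1-\theta)\ell$. Then $\bd'=\ba_1'$ and $\|\ba_i'-(1-\theta)\ba_i\|\le(1-\theta)\kappa$. Hence, for both $i$,
\[
\|\ba_i'-\bd'\|\le\ell',\qquad y_i'>3m\ell'/(1-m)^2.
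\]
Let $\bx''$ be any state reached from $\bx'$ within time $\ell'/(1-m)$, with Attacker speeds at most $m$. It satisfies $\|\ba_i''-\bd''\|\le2\ell'/(1-m)$ and $y_i''>2m\ell'/(1-m)^2$. Since $G_\nu\ge(1+\nu)[(1-\nu)y-\nu\|\ba-\bd\|]$, we get
\begin{equation}\label{eq:margin}
G_\nu(\ba_i'',\bd'')>0\qquad(0<\nu\le m,\ i=1,2).
\end{equation}

Take $\bx''=\bx'$. Superadditivity gives $G_{\mu_i}(\ba_i(t),\bd(t))>0$ for both $i$. After $A_1$ is captured, this persists for $A_2$ by Lemma~\ref{lem:duel}(ii). So no uncaptured Attacker enters $\mathcal T$ or has its critical speed fall below the initial value. By \eqref{eq:bounds}, a guess is then possible only against a type with $J^*(\bx,\bv)=2$, and only while both Attackers are in play.

For such a type and time, $v_1,v_2<m$ and $\theta>0$. By scaling, some strategy captures both Attackers from $\theta\bx$. Starting from $\bx(t)$, apply the responses of this strategy to the Attackers' controls. The true state is then $\bx'$ plus the state of a simulated game started at $\theta\bx$. Stop at the first simulated capture, say of $A_i$, and let $\tilde\bx$ be the simulated state. Both simulated Attackers have stayed above $\mathcal T$, and hence so have the true ones. Also $G_{v_j}(\tilde\ba_j,\tilde\bd)>0$ for $j=1,2$, since neither can escape in the simulation.

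The true distance to $A_i$ is now at most $\ell'$, so parallel pursuit meets it within time $\ell'/(1-m)$. During this time the true state has the form $\tilde\bx+\bx''$, and both $G_{v_j}$ stay positive by \eqref{eq:margin}. So $A_i$ is captured, and parallel pursuit then captures the other Attacker if it is still in play. Hence $J^*(\bx(t),\bv)=2$, and no guess has been made.
\end{proof}

\subsection{The trade-off between the guesses}

An informed Defender makes a capture whenever $v_1<\mu_1$ or $v_2<\mu_2$. We now ask how far an uninformed Defender must lower these two thresholds.

\begin{definition}
Let $\bla=(\lambda_1,\lambda_2)$ with $p_i\le\lambda_i<\mu_i$. A strategy $\gamma$ \emph{covers} $\bla$ if $g_\gamma(\bv)\ge1$ for every $\bv\in\mathcal V$ with $v_1\le\lambda_1$ or $v_2\le\lambda_2$.
\end{definition}

\begin{theorem}\label{thm:tradeoff}
Let $n=k=2$ and $p_i\le\lambda_i<\mu_i$. If $J^*(\bx,\bla)=2$, then some strategy covers $\bla$. Conversely, suppose that some strategy guarantees a capture against both types $(\lambda_1,1)$ and $(1,\lambda_2)$, as every strategy covering $\bla$ does. Then $J^*(\bx,\bv)=2$ whenever $0<v_i<\lambda_i$ for both $i$.
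\end{theorem}

\begin{proof}
Let $\gamma$ capture both Attackers of type $\bla$. Shorten each observed velocity $\bu_i$ to norm $\lambda_i$ whenever it is longer, and apply $\gamma$ to the result. If $v_i\le\lambda_i$, the simulated path of $A_i$ is its true path, so $A_i$ is captured. This strategy covers $\bla$.

Conversely, let $\gamma$ guarantee a capture against the two types, and let the Attackers' controls be admissible for $\bv$. Then $\gamma$ makes a first capture at some time $\tau>0$, say of $A_1$. At every $t<\tau$, Attacker $A_2$ is in play and $\mu_2(t)>\lambda_2$. Otherwise the type $(1,\lambda_2)$ could copy the controls up to $t$ and then let every Attacker in play escape, for a payoff of $0$. Letting $t\uparrow\tau$ and using \eqref{eq:rho}, we find
\[
y_2(\tau)\ge\lambda_2\,\rho(\ba_2(\tau),\bd(\tau))\ge\lambda_2\,y_D(\tau)>0.
\]
So $A_2$ is either captured at $\tau$ or is in play with $\mu_2(\tau)\ge\lambda_2>v_2$. In the second case, switching to parallel pursuit at $\tau$ captures it.
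\end{proof}

\begin{remark}
Up to boundary points, securing one capture without knowing which Attacker is slow is exactly as hard as capturing two slow Attackers. The boundary of the two-capture region, which \cite{wu} studies through critical speed pairs, is therefore also the frontier of the Defender's trade-off.
\end{remark}

\subsection{Decoy strategy of the Attackers}

We return to arbitrary $n$. Fix $\varepsilon>0$, and take the runs and the radius $r$ of Lemma~\ref{lem:runs}. Call a contested Attacker \emph{slow} if $w_i\le v_i<\mu_i$, and \emph{fast} if $v_i\ge q_i$. Let $\Theta\subset\mathcal V$ be the set of types in which every contested Attacker is slow or fast. For $\bv\in\Theta$, the \emph{decoy strategy} has three rules.
\begin{enumerate}
\item An uncontested Attacker escapes from the start, at its public speed $p_i\ge\mu_i$.
\item A slow Attacker follows its run.
\item A fast Attacker follows its run until the Defender first comes within distance $r$. If it is still in play, it then escapes as in Lemma~\ref{lem:duel}(i).
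\end{enumerate}
Each Attacker stops on entering $\mathcal T$. The rules use only the state and each Attacker's own speed. Types outside $\Theta$ play as under complete information, so they take no risk.

\subsection{The exact dilemma condition}

A \emph{randomized strategy} draws a strategy $\gamma$ at random, independently of the type. We require the Defender's path to be a measurable function of the draw for each fixed control of the Attackers.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:type} and \ref{ass:obs}, an initial state $\bx$ is a dilemma state if and only if $k\ge2$. For $k\ge2$ and every $\varepsilon>0$, the following hold.

(i) Every strategy $\gamma$ determines an index $\iota\in\cI$ such that, for all $\bv\in\Theta$, the decoy strategy gives
\begin{equation}\label{eq:main}
J\le\mathbf 1[v_\iota<\mu_\iota]\le J^*(\bx,\bv).
\end{equation}
Before any Attacker deviates from its run, the Defender has guessed against every type in $\Theta$ in which $A_\iota$ is fast and another Attacker is slow. These types form a set with nonempty interior, and they obtain $J=0<J^*(\bx,\bv)$.

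(ii) Some randomized strategy secures $\mathbb E[J]\ge J^*(\bx,\bv)/k$ for every $\bv\in\mathcal V$, whatever the Attackers do. Against every randomized strategy, some $\bv\in\Theta$ with $J^*(\bx,\bv)=1$ obtains $\mathbb E[J]\le1/k$ with the decoy strategy.

(iii) If the type is drawn from a commonly known distribution on $\Theta$, the game has the value $\max_{i\in\cI}\Pr(v_i<\mu_i)$. The decoy strategy and parallel pursuit of a maximizing Attacker form a saddle point.
\end{theorem}

\begin{proof}
If $k=0$, then $J^*=0$ for all types. If $k=1$, parallel pursuit of the contested Attacker secures $N(\bv)=J^*(\bx,\bv)$ for all types. So neither case is a dilemma. For $k\ge2$, the dilemma follows from (i).

(i) Consider the nominal controls, in which rule 1 is obeyed and all contested Attackers complete their runs. They are admissible for every $\bv\in\Theta$ and do not depend on $\bv$. Let $\bd(\cdot)$ be the path with which $\gamma$ answers them.

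Case 1: The path meets none of the sets $K_i(r)$. Then no Attacker deviates, so the play is the nominal one for all $\bv\in\Theta$, and $J=0$. Put $\iota=\min\cI$ and $\tau=\max_{i\in\cI}T_i$.

Case 2: The path meets one of these compact sets. Let $\tau$ be the first such time, and let $\iota$ be the index with $(\tau,\bd(\tau))\in K_\iota(r)$. It is unique, because incompatible sets are disjoint. Since $\gamma$ is nonanticipative, the play of every $\bv\in\Theta$ agrees with the nominal play up to $\tau$. Since $r<\|\ba_\iota-\bd\|$, the distance from the Defender to $A_\iota$ at $\tau$ is exactly $r$, and no capture has occurred.

By Lemma~\ref{lem:runs}(a), no continuation of the Defender's path meets $K_j(r)$ for $j\ne\iota$. Hence all other contested Attackers complete their runs. The uncontested Attackers escape by Lemma~\ref{lem:duel}(i). So only $A_\iota$ can be captured. Suppose that it is fast. If $\tau=T_\iota$, it has entered $\mathcal T$. If $\tau<T_\iota$, its critical speed at $\tau$ is below $q_\iota\le v_\iota$ by Lemma~\ref{lem:runs}(b), and it escapes.

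This proves the first inequality in \eqref{eq:main}. The second follows from \eqref{eq:bounds}. If $A_\iota$ is fast, then in both cases there is no capture up to $\tau$, and no continuation by the Defender yields one. Thus $J^*(\bx(\tau),\bv)=0$. If another Attacker is slow, then $J^*(\bx,\bv)\ge1$, so the Defender has guessed against $\bv$. These types include a box with nonempty interior, because $w_i<\mu_i$ and $k\geq2$.

(ii) Choose $i\in\cI$ uniformly and use parallel pursuit of $A_i$. By Lemma~\ref{lem:duel}(ii) and \eqref{eq:bounds},
\[
\mathbb E[J]\ge N(\bv)/k\ge J^*(\bx,\bv)/k,
\]
even if the Attackers learn the draw.

For an arbitrary randomized strategy, $\iota$ is a random variable determined by the nominal path. Choose $i\in\cI$ with $\Pr(\iota=i)\le1/k$. Take $v_i=w_i$, $v_j=q_j$ for $j\in\cI\setminus\{i\}$, and $v_j=p_j$ for $j\notin\cI$. This type lies in $\Theta$ and has $J^*(\bx,\bv)=1$. By \eqref{eq:main}, $\mathbb E[J]\le\Pr(\iota=i)\le1/k$.

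(iii) Since $\iota$ is independent of $\bv$, \eqref{eq:main} gives
\[
\mathbb E[J]\le\sum_{i\in\cI}\Pr(\iota=i)\Pr(v_i<\mu_i)\le\max_{i\in\cI}\Pr(v_i<\mu_i).
\]
By Lemma~\ref{lem:duel}(ii), parallel pursuit of a maximizing Attacker secures this amount against every behavior of the Attackers.
\end{proof}

\begin{remark}
For $n=2$, part (i) gives the conclusions of \cite[Theorem 2]{wu} on all of $\mathcal C$. A guess is forced, a wrong guess lowers the payoff, a right guess brings nothing above $J^*$, and the Attackers take no risk. The difference is that only the types in $\Theta$ use the decoy strategy, so it is not information-limiting in the strict sense of \cite{shishika}. This is unavoidable: under \eqref{eq:noguess}, no motion that is available to every type forces a guess.
\end{remark}

\begin{remark}
In a regular state, the $k$ types used in (ii) satisfy $|v_i-\mu_i|\le\varepsilon$ for all $i\in\cI$. So the fraction remains $1/k$ if the Defender is told that every contested speed is within $\varepsilon$ of its critical value, or that all Attackers are slower than the Defender. By Remark~\ref{rem:feedback}, the Defender's guarantees in Theorem~\ref{thm:main} then need only state feedback.
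\end{remark}

\section{Examples of Dilemma Conditions}\label{sec:examples}

We first take the configuration examined numerically in \cite{wu}: $\ba_1=[-2,3]$, $\bd=[0,5]$ and $p_1=p_2=0.3$. Here $\mu_1=6/(\sqrt8+\sqrt{68})>0.3$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:mu}(i), a position $\ba_2\ne\bd$ gives a dilemma state exactly when
\[
y_2>0.45+0.3\sqrt{x_2^2+(y_2-5)^2}.
\]
This is the whole region above one branch of a hyperbola.

Next, let $\bd=[0,1]$, $\ba_{1,2}=[\mp1.5,1]$ and $p_1=p_2=p<1/2$. Then $\mu_1=\mu_2=1/2$, and the aim points are $[\mp2,0]$. Condition \eqref{eq:Q0} holds only for $p>1/\sqrt{20}$, while \eqref{eq:feet} holds for every $p$.

For $p\le0.49$, explicit decoy runs in this state go to the aim points at speed $0.49$, with $r=0.7$. Events in the two approach sets are at least $1.6$ apart in space and have times in $[0.8,2.29]$, so they are incompatible. The lags are below $0.046$, so the bound \eqref{eq:trigger} is below $0.57$. If the types $(0.49,0.57)$ and $(0.57,0.49)$ are equally likely, an informed Defender always makes a capture. An uninformed one does so with probability at most $1/2$.

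Finally, let $\bd=[0,10]$, $\ba_{1,2}=[\mp0.1,1]$ and $p_1=p_2=0.05$. Then $0.099<\mu_i<0.1$, $\kappa<0.474$ and $\ell<1.148$, so the right side of \eqref{eq:noguess} is below $0.9$. This is a dilemma state in which motion at the public speeds forces no guess. The same is true of all nearby states.

\section{Conclusion}

A Defender that guards a half-plane, and knows only lower bounds on the Attackers' speeds, faces a dilemma exactly when at least two Attackers are contested. With $k\ge2$ contested Attackers, it can secure the fraction $1/k$ of the complete information payoff and no more. Against the decoy strategy, no use of its observations does better than choosing one Attacker at the start. We have not determined the exact region in which motion at the public speeds suffices, and Theorem~\ref{thm:public} only bounds it from both sides. Positive capture radii and teams of Defenders are also left open.

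\end{document}
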